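# Sharp Step Size Thresholds for Singular Dynamic Mode Decomposition of Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This manuscript determines how finely trajectories must be sampled for the two dynamic mode decomposition algorithms of Rosenfeld and Kamalapurkar to keep their convergence in norm. Those algorithms approximate a compact Liouville operator between two Fock spaces. Their theory uses exact occupation kernels, whereas an implementation uses quadrature. The setting here is a polynomial vector field of degree $d\ge2$ on $\mathbb R^n$, with $M$ noise free trajectories, a common quadrature step $h$, and no regularization. The data are subject to a regularity condition that is shown to hold with high probability for random short trajectories. For the trapezoidal rule and every rule of order at least three, including Simpson's, both algorithms converge when $h\le cM^{-(d+1)/(2n)}$. For every such vector field and all small $h\ge CM^{-(d+1)/(2n)}$, the computed operators instead have norm at least $\exp(ch^{-2/(d+1)})$. Raising the order of the rule therefore cannot improve the exponent. For the midpoint and rectangle rules, both statements hold with $d-1$ in place of $d+1$.

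## 1. Introduction

Dynamic mode decomposition (DMD) builds a finite rank model of an operator from observed trajectories. For Koopman operators, approximation in norm is usually unavailable. Over the Fock space, for instance, only affine maps give bounded Koopman operators [4].

Rosenfeld and Kamalapurkar [10] avoid this obstruction by using the Liouville operator $A_fg=\nabla g\cdot f$ between two different Fock spaces, where it is compact for every polynomial $f$. They obtain a singular value algorithm and an eigenfunction algorithm. Both converge in norm when the occupation kernels of the trajectories have dense span.

An occupation kernel is an integral along a trajectory, and in practice it is computed by quadrature. Simpson's rule is used in [10] and in its sequel [1]. The implemented algorithms thus have two parameters, the number $M$ of trajectories and the step $h$, while the convergence theory treats only $h=0$. This manuscript shows how far that theory extends to $h>0$.

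Let $f$ be any polynomial vector field of degree $d\ge2$ on $\mathbb R^n$. For the unregularized algorithms and for regular data (Definition 4.1), the results are as follows.

1. For the trapezoidal rule and every rule of order at least three, norm convergence holds when $h\le cM^{-(d+1)/(2n)}$, with the full order of the rule (Theorem 6.2).
2. For the same rules and all small $h\ge CM^{-(d+1)/(2n)}$, the computed norms are at least $\exp(ch^{-2/(d+1)})$. If $n\ge2$, the same is true of each singular value of fixed index (Theorem 7.3).
3. For rules with one node, such as the midpoint rule, the threshold is $M^{-(d-1)/(2n)}$, and it is again sharp up to a constant (Theorems 6.2 and 7.4).
4. If two data sets with steps $h$ and $h/2$ are pooled, then the condition in item 1 no longer suffices. In that range, boundedness requires $h\le\exp(-cM^{1/n}\log M)$ (Proposition 8.1).

In particular, between the two thresholds the same samples give a convergent method with the midpoint rule and a divergent one with Simpson's rule. For the Duffing oscillator used in [1], the thresholds are $M^{-1}$ and $M^{-1/2}$.

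The closest earlier results treat one limit at a time. Norm convergence with exact kernels is proved in [10] and [1, Proposition 6]. The quadrature error of a single occupation kernel is bounded in [11, Section 5], but that bound does not account for the inversion of the Gram matrix. In [1], regularization is seen to help slightly even on noise free data, and Simpson's rule is suggested as the cause. In recent analyses of related estimators, the step enters as a bias term [6, 12].

Keller and Du [7] showed that accurate time integrators can be unstable when they are used to recover a vector field along one trajectory. The mechanism here is different. It affects the trapezoidal rule, which is convergent in their sense, and it occurs even when each trajectory has a single panel.

Several ideas are borrowed. The formal series behind the proofs is the inverse modified equation of [13]. The finite sections of Section 5 are those of Carleman linearization (cf. [5]). Lemma 7.2 is an analogue of the exponential resolvent growth of nonnormal Toeplitz matrices [9], and Theorem 7.4 ends with the kernel test used for composition operators in [4].

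## 2. Fock Spaces and Liouville Operators

For $\mu>0$, the Fock space $F^2_\mu$ consists of the entire functions $g=\sum_\alpha g_\alpha z^\alpha$ on $\mathbb C^n$ with
$$\|g\|_\mu^2:=\sum_\alpha|g_\alpha|^2\,\alpha!\,\mu^{-|\alpha|}<\infty .$$
Its reproducing kernel is $\exp(\mu z^T\bar w)$, so $|g(z)|\le e^{\mu|z|^2/2}\|g\|_\mu$. It is the complexification of the real space used in [10], and complexification does not change singular values.

Fix $0<\mu_1<\mu_2$ and set $q=\mu_1/\mu_2$. Let $H=F^2_{\mu_1}$ and $\tilde H=F^2_{\mu_2}$, with kernels $K$ and $\tilde K$. A third parameter, $\mu_3=\mu_2/q$, will also be needed. Note that $\|g\|_{\mu_3}\le\|g\|_{\tilde H}\le\|g\|_H$.

Throughout, $f$ is a real polynomial vector field of degree $d\ge2$, $\phi_t$ is its local flow, and $A=A_f:H\to\tilde H$. The polynomials of degree at most $m$ are denoted by $\mathcal P_m$. Truncation of the Taylor series at degree $m$ is denoted by $P_m$, and it is an orthogonal projection in every Fock space. Write $|p|_1=\sum_\alpha|p_\alpha|$, and let $\mathbb D$ be the closed unit polydisc.

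The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $f$, $\mu_1$, $\mu_2$, the quadrature rule, and the regularity constant $b$ introduced below. They never depend on $h$, $M$, or $m$.

**Lemma 2.1.** *Let $\mu\in\{\mu_1,\mu_2,\mu_3\}$, $m\ge1$, $p\in\mathcal P_m$, and $g\in F^2_\mu$. Then*
$$c|p|_1\le\|p\|_\mu\le(Cm)^{m/2}|p|_1,\tag{2.1}$$
$$|Ap|_1\le Cm|p|_1,\qquad\|Ap\|_\mu\le Cm^{(d+1)/2}\|p\|_\mu,\tag{2.2}$$
$$\sup_{3\mathbb D}|g-P_mg|\le(C/m)^{m/2}\|g\|_\mu,\tag{2.3}$$
$$\|A(I-P_m)\|_{H\to\tilde H}+\|(I-P_m)A\|_{H\to\tilde H}\le Ce^{-cm}.\tag{2.4}$$

*Proof.* The left half of (2.1) and the bound (2.3) follow from the Cauchy–Schwarz inequality and the identity $\sum_{|\alpha|=i}1/\alpha!=n^i/i!$. The right half of (2.1) follows from $\alpha!\le m^{|\alpha|}$.

On $\mathcal P_m$, a partial derivative and multiplication by a coordinate both have Fock norm at most $C\sqrt m$. Their norms for $|\cdot|_1$ are $m$ and $1$. This gives (2.2).

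If $g_i$ is homogeneous of degree $i$, then $\|g_i\|_{\tilde H}=q^{i/2}\|g_i\|_H$, and hence $\|Ag_i\|_{\tilde H}\le C(i+1)^{(d+1)/2}q^{i/2}\|g_i\|_H$. Both operators in (2.4) annihilate $g_i$ for $i\le m-d$, and summing over the remaining $i$ proves (2.4). ∎

## 3. Occupation Kernels Computed by Quadrature

This section describes the operators that the algorithms of [10] produce from samples, and then illustrates the difficulty in one dimension.

### 3.1. Quadrature Rules and Their Symbols

A *rule* consists of finitely many distinct nodes $\theta_i\in[0,1]$ and nonzero real weights $w_i$ with sum one. Its *order* $\nu\ge1$ is the least degree of a polynomial that it fails to integrate exactly over $[0,1]$. Set
$$W(z)=\sum_iw_ie^{\theta_iz},\qquad\beta(z)=\frac{e^z-1}{zW(z)}=1+\sum_{l\ge\nu}\beta_lz^l .$$
Then $\beta_\nu\ne0$. The meromorphic function $\beta$ is called the *symbol* of the rule. The relevant exponent is
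$$\kappa=\begin{cases}(d+1)/2&\text{if $\beta$ has a pole,}\\(d-1)/2&\text{if $\beta$ is entire.}\end{cases}$$

**Lemma 3.1.** *Rules with one node have entire symbols, and every entire symbol is of exponential type. The symbol has a pole for the trapezoidal rule and for every rule of order at least three.*

*Proof.* With one node, $W$ has no zeros. An entire quotient of two functions of exponential type is of exponential type [8]. For the trapezoidal rule, $W(z)=(1+e^z)/2$ and $i\pi$ is a pole.

Suppose that $\beta$ is entire. Its zeros are simple, occur in conjugate pairs, and lie in $2\pi i\mathbb Z\setminus\{0\}$. By Hadamard's theorem,
$$\beta(z)=e^{az}\prod_{l\in Z}\Big(1+\frac{z^2}{4\pi^2l^2}\Big)$$
for some set $Z$ of positive integers. If $\nu\ge3$, then $\log\beta=O(z^3)$, which forces $a=0$ and $Z=\emptyset$. This contradicts $\beta_\nu\neq0$. ∎

### 3.2. The Two Algorithms

A *data set with step $h$* is a collection of trajectories $\gamma_j:[0,T_j]\to\Omega:=[-1,1]^n$ of $\dot x=f(x)$, for $j=1,\dots,M$, where $T_j=L_jh$ and each $L_j$ is a positive integer. Any other bounded region can be placed in $\Omega$ by a dilation, which only changes $f$, $\mu_1$, and $\mu_2$. Set
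$$k=\lceil M^{1/n}\rceil .$$

Applying the rule on each of the $L_j$ panels replaces the occupation kernel of $\gamma_j$ in $H$ by
$$\Gamma_j=h\sum_{l=0}^{L_j-1}\sum_iw_iK\big(\cdot,\gamma_j((l+\theta_i)h)\big).$$
Define $\tilde\Gamma_j$ in the same way from $\tilde K$. As in [10], the $\tilde\Gamma_j$ are assumed to be linearly independent. For $g\in H$, let $Sg$ be the solution $u$ of least $\tilde H$ norm of
$$\langle u,\tilde\Gamma_j\rangle_{\tilde H}=g(\gamma_j(T_j))-g(\gamma_j(0)),\qquad j=1,\dots,M.\tag{3.1}$$
Then $S^*\tilde\Gamma_j=K(\cdot,\gamma_j(T_j))-K(\cdot,\gamma_j(0))$, so $S$ is the operator decomposed by the singular DMD algorithm [10, Section 6].

Let $\tilde\Pi$ be the orthogonal projection of $\tilde H$ onto $\operatorname{span}\{\tilde\Gamma_j\}$. Let $\Pi$ and $\Pi'$ be the orthogonal projections of $H$ and $\tilde H$, respectively, onto $\operatorname{span}\{\Gamma_j\}$. The eigenfunction algorithm [10, Section 7] diagonalizes the matrix of
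$$S'=\Pi'S\,\Pi:H\to\tilde H .$$
The singular values satisfy $\sigma_j(S')\le\sigma_j(S)$, so lower bounds need only be proved for $S'$.

It is convenient to separate the rule from the data. Write
$$\mathcal Wu=\sum_iw_i\,u\circ\phi_{\theta_ih},\qquad\mathcal Eg=\frac{g\circ\phi_h-g}{h},\qquad\ell_j(v)=\frac1{L_j}\sum_{l=0}^{L_j-1}v(\gamma_j(lh)).$$
After division by $T_j$, equation (3.1) becomes
$$\ell_j(\mathcal Wu)=\ell_j(\mathcal Eg),\qquad j=1,\dots,M,\tag{3.2}$$
which makes sense for all entire $u$ and $g$.

### 3.3. An Illustration in One Variable

**Example 3.2.** Let $f(x)=x^2$, so that $\phi_t(x)=x/(1-tx)$. Use Simpson's rule with a fixed $h\le1$ and $L_j=1$, and take an infinite sequence of distinct initial points in $(0,1/2]$. Then $\|Sg\|_{\tilde H}\to\infty$ as $M\to\infty$ for $g(x)=x$.

Indeed, otherwise a weak limit would give an entire $u$ satisfying (3.2) for every $j$. By the identity theorem,
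$$\tfrac16u(x)+\tfrac23u\Big(\frac{x}{1-hx/2}\Big)+\tfrac16u\Big(\frac{x}{1-hx}\Big)=\frac{x^2}{1-hx}$$
for all complex $x\neq1/h,\,2/h$. Every term except the second is bounded near $x=2/h$. Hence $u$ is bounded near infinity and is constant, which the equation does not allow.

The same example suggests the value of $\kappa$. Formally, $\mathcal Wu=\mathcal Eg$ is solved by $u=\beta(hA)Ag$. The $l$-th term of this series is $\beta_lh^l(l+1)!\,x^{l+2}$, whose Fock norm is roughly $|\beta_l|(Chl^{3/2})^l$. If the data resolve degrees up to $k$, then the threshold should be $k^{-3/2}$ when $\beta_l$ decays geometrically, and $k^{-1/2}$ when it decays like $1/l!$. The following sections turn this heuristic into a proof for all $f$.

## 4. Regular Data

The density assumption of [10] must be replaced by a quantitative one. The first condition below says that the data detect all polynomials up to a degree proportional to $k$. The second says that the equations (3.2) are not too close to being dependent.

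**Definition 4.1.** Let $b$ be a positive integer. A data set is *$b$-regular* if the $\tilde\Gamma_j$ are linearly independent and the following hold.

- **(R1)** $|p|_1\le b^m\max_j|\ell_j(p)|$ whenever $1\le m\le k/b$ and $p\in\mathcal P_m$.
- **(R2)** There are $p_1,\dots,p_M\in\mathcal P_{bk}$ with $|p_j|_1\le k^{bk}$ and $\ell_i(\mathcal Ep_j)=\delta_{ij}$.

Choose $T_*\in(0,1]$ so that, for $x\in\frac12\Omega$ and $0\le t\le T_*$,
$$\phi_t(x)\in\Omega\quad\text{and}\quad|\phi_t(x)-x|\ge t|f(x)|/2.$$
This is possible because Grönwall's inequality gives $|f(\phi_tx)-f(x)|\le(e^{Ct}-1)|f(x)|$.

**Proposition 4.2.** *Let the initial points $x_j$ have a fixed bounded density on $\frac12\Omega$. Let the $L_j$ be uniform on $\{1,\dots,L\}$, where $L\ge1$ and $Lh\le T_*$, and let all of these variables be independent. There are $b$ and $M_0$, depending only on $f$ and the density, such that for $M\ge M_0$ the data set is $b$-regular with probability at least $1-3M^{-2}$.*

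*Proof.* Almost surely, different trajectories share no sample point. Kernels at distinct points are linearly independent, and $\langle1,\tilde\Gamma_j\rangle=T_j\ne0$. Hence the $\tilde\Gamma_j$ are linearly independent.

The Remez inequality [3] states that $\sup_\Omega|p|\le(4n|\Omega|/|E|)^m\sup_E|p|$ for real $p\in\mathcal P_m$ and measurable $E\subset\Omega$. Expansion in Chebyshev polynomials gives $|p|_1\le C^m\sup_\Omega|p|$. Also, $\phi_t(x_j)$ has a density that is bounded uniformly for $0\le t\le T_*$. Therefore, for real $p\in\mathcal P_m$ with $|p|_1=1$,
$$\Pr\big(|p(\phi_tx_j)|<(c\epsilon)^m\big)\le\epsilon,\qquad0<\epsilon<1.\tag{4.1}$$

*Verification of (R1).* Fix such a $p$. By (4.1), there is $\delta$ with $c^m\le\delta\le1$ such that $|p(\phi_tx_j)|\ge\delta$ with probability at least $1/2$, for each $t$. By (2.2), there is $\tau$ with $c^m\le\tau\le1/2$ such that $p(\phi_tx_j)$ changes by at most $\delta/2$ over any time interval of length $\tau$. Put
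$$J=\lceil\tau L\rceil,\qquad\Sigma_l=\sum_{i=0}^{l-1}p(\phi_{ih}x_j),\qquad\pi_l=\Pr(|\Sigma_l|\ge J\delta/4).$$

Let $0\le l\le L-J$. Since $(J-1)h\le\tau$, the inequality $|p(\phi_{lh}x_j)|\ge\delta$ implies $|\Sigma_{l+J}-\Sigma_l|\ge J\delta/2$. Thus $\pi_l+\pi_{l+J}\ge1/2$. There are at least $L/2$ such indices $l$, and $\pi_0=0$, so $\sum_{l=1}^L\pi_l\ge L/8$.

It follows that $|\ell_j(p)|\ge\tau\delta/4$ with probability at least $1/8$. Hence the random functional $\ell_j$ lies in a particular one of the half spaces $\{\ell:\pm\ell(p)\ge\tau\delta/4\}$ with probability at least $1/16$.

Half spaces in the dual of the real polynomials of degree at most $m$ have Vapnik–Chervonenkis dimension $V=\dim\mathcal P_m+1$. By the $\epsilon$-net theorem [2], if $M\ge\max(V,8/\epsilon)$, then $M$ independent samples meet every half space of probability greater than $\epsilon$, except on an event of probability at most $2(2eM/V)^V2^{-\epsilon M/2}$.

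Take $\epsilon=1/20$. For $m\le k/b$ one has $V\le2(4/b)^nM$, so for large $b$ the exceptional probability is at most $2e^{-cM}$. Outside this event, $\max_j|\ell_j(p)|\ge c^m|p|_1$ for all real $p\in\mathcal P_m$. Separating real and imaginary parts and enlarging $b$ gives (R1), with failure probability at most $2ke^{-cM}$.

*Verification of (R2).* Fix $j$ and condition on the other trajectories. Since $\dim\mathcal P_{2nk}\ge2M$, there is a real $p\in\mathcal P_{2nk}$ with $|p|_1=1$ that vanishes at both endpoints of each of them. Apply (4.1) with $\epsilon=M^{-3}$ to $p$ and to a nonzero component of $f$. With probability at least $1-2M^{-3}$,
$$|p(x_j)|\,|f(x_j)|\ge c\,(cM^{-3})^{2nk+d}.$$
With $y_j=\gamma_j(T_j)$, define
$$p_j(z)=T_j\,\frac{p(z)}{p(x_j)}\,\frac{(z-y_j)^T(y_j-x_j)}{|y_j-x_j|^2}.$$
This polynomial equals $-T_j$ at $x_j$ and vanishes at every other endpoint, so $\ell_i(\mathcal Ep_j)=\delta_{ij}$. The choice of $T_*$ gives $|p_j|_1\le C/(|p(x_j)||f(x_j)|)$, which is at most $k^{bk}$ for large $b$. A union bound over $j$ completes the proof. ∎

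**Remark 4.3.** The choice $L=1$ gives windows with a fixed number of snapshots, while $L=\lfloor T_*/h\rfloor$ gives durations that do not shrink with $h$. Composite Simpson quadrature on five snapshots, as used in [10], is a single rule of order four.

## 5. Finite Sections of the Liouville Operator

This section reduces the equations (3.2) to a statement about the matrix $A_m=P_mA|_{\mathcal P_m}$.

From now on $h\le h_0$, where $h_0\le1$ is small enough that $\phi_t(\mathbb D)\subset2\mathbb D$ for real $|t|\le h_0$. By (2.2), there is $c_0>0$ such that, whenever $hm\le c_0$, the following hold in the operator norm induced by $|\cdot|_1$: the norm of $W(hA_m)-I$ is at most $1/2$, and the norm of $hA_m$ is at most half the radius of convergence of $\beta$.

If $hm\le c_0$ or $\beta$ is entire, define
$$W_m=W(hA_m),\qquad E_m=h^{-1}(e^{hA_m}-I),\qquad B_m=\beta(hA_m)A_m .$$
These satisfy $W_mB_m=E_m$.

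The next two lemmas assume that
$$hm^{(d-1)/2}\le\Theta\tag{5.1}$$
for a fixed $\Theta\ge1$. The symbol $\varepsilon_m$ denotes a quantity of the form $(C/m)^{m/2}$, where $C$ may also depend on $\Theta$ and may change from line to line. Thus $\varepsilon_m$ absorbs factors of $C^m$.

**Lemma 5.1.** *Assume (5.1). For $g\in F^2_{\mu_3}$ and real $|t|\le h$, each of the functions*
$$g\circ\phi_t-e^{tA_m}P_mg,\qquad\mathcal Wg-W_mP_mg,\qquad\mathcal Eg-E_mP_mg$$
*is bounded on $\mathbb D$ by $\varepsilon_m\|g\|_{\mu_3}$.*

*Proof.* Let $p=P_mg$. Differentiating $(e^{sA_m}p)\circ\phi_{t-s}$ with respect to $s$ gives
$$p\circ\phi_t-e^{tA_m}p=\int_0^t\big((I-P_m)Ae^{sA_m}p\big)\circ\phi_{t-s}\,ds .$$
By (2.2) and (5.1), $\|Ae^{sA_m}p\|_{\mu_3}\le Cm^{(d+1)/2}e^{C\Theta m}\|p\|_{\mu_3}$. By (2.3), the integral is then bounded on $\mathbb D$ by $|t|\varepsilon_m\|p\|_{\mu_3}$. The factor $|t|$ cancels the division by $h$ in $\mathcal E$, so all three claims hold for $p$.

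For the remainder $r=g-p$, both $|r\circ\phi_t|$ and $|\mathcal Er|\le\sup_{2\mathbb D}|Ar|$ are at most $C\sup_{3\mathbb D}|r|$ on $\mathbb D$, by Cauchy's estimate. Now apply (2.3). ∎

**Lemma 5.2.** *Assume (5.1), (R1), and $1\le m\le k/b$. Assume also that $hm\le c_0$ or that the rule has one node. If $u,g\in F^2_{\mu_3}$ satisfy (3.2), then*
$$|P_mu-B_mP_mg|_1\le\varepsilon_m\big(\|u\|_{\mu_3}+\|g\|_{\mu_3}\big).\tag{5.2}$$
*Moreover, for $m'\le m/2$,*
$$\|(I-\Pi)P_{m'}\|_{H\to H}+\|(I-\tilde\Pi)P_{m'}\|_{\tilde H\to\tilde H}\le\sqrt{\varepsilon_m}.\tag{5.3}$$

*Proof.* Let $r=W_mP_mu-E_mP_mg\in\mathcal P_m$. Each $\ell_j$ is an average of evaluations at points of $\mathbb D$. Hence (3.2) and Lemma 5.1 give $|\ell_j(r)|\le\varepsilon_m(\|u\|_{\mu_3}+\|g\|_{\mu_3})$. By (R1), $|r|_1$ satisfies a bound of the same form.

For the norm $|\cdot|_1$, the inverse of $W_m$ has norm at most $2$ if $hm\le c_0$. If the rule has a single node $\theta$, then $W_m^{-1}=e^{-\theta hA_m}$ has norm at most $e^{Cm}$. Since $P_mu-B_mP_mg=W_m^{-1}r$, this proves (5.2).

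If $u\in H$ is orthogonal to every $\Gamma_j$, then (3.2) holds with $g=0$. By (2.1) and (5.2),
$$\|P_{m'}u\|_H\le(Cm)^{m/4}\varepsilon_m\|u\|_H\le(C/m)^{m/4}\|u\|_H .$$
This bounds $P_{m'}(I-\Pi)$, and therefore also its adjoint. The argument in $\tilde H$ is identical. ∎

## 6. Convergence Below the Threshold

The quadrature error is not treated as noise in this section. Instead, a bounded operator that satisfies (3.2) exactly is constructed from $B_m$.

**Lemma 6.1.** *There is $\eta\in(0,\min(1,c_0))$ such that $hm^\kappa\le\eta$ implies*
$$\|B_mP_m-A\|_{H\to\tilde H}\le C(h^\nu+e^{-cm}).$$

*Proof.* If $\beta$ has a pole, then $\kappa>1$, so $hm\le c_0$ and $B_m$ is defined. By (2.4), it suffices to bound $(B_m-A_m)P_m$ by $Ch^\nu$.

Let $g_i$ be homogeneous of degree $i\le m$. Then
$$(B_m-A_m)g_i=\sum_{r\ge0}\beta_{\nu+r}h^{\nu+r}A_m^r\,A_m^{\nu+1}g_i,$$
and (2.2) gives $\|A_m^{\nu+1}g_i\|_{\tilde H}\le C(i+1)^Cq^{i/2}\|g_i\|_H$.

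The $l$-th of the remaining $r$ factors $A_m$ acts on a polynomial of degree at most $\min(m,C(i+l))$. It therefore multiplies the norm by at most $Cm^{(d+1)/2}$, and also by at most $Cm^{(d-1)/2}(i+l)$.

If $\beta$ has a pole, use the first bound with $|\beta_{\nu+r}|\le C^{r+1}$. If $\beta$ is entire, use the second bound with $|\beta_{\nu+r}|\le C^{r+1}/r!$, which follows from Lemma 3.1. In both cases the $r$-th term has norm at most
$$Ch^\nu(i+1)^Cq^{i/2}\binom{i+r}{r}(C\eta)^r\|g_i\|_H .$$
The sum over $r$ of $\binom{i+r}{r}(C\eta)^r$ is $(1-C\eta)^{-i-1}$. If $\eta$ is chosen so that $1-C\eta>q^{1/2}$, the resulting bound is summable over $i$. ∎

**Theorem 6.2.** *Fix any rule, of order $\nu$, and fix $b$. There are $c$, $C$, and $k_0$ such that every $b$-regular data set with $k\ge k_0$ and $h\le ck^{-\kappa}$ satisfies*
$$\|S-A_f\|_{H\to\tilde H}+\|S'-A_f\|_{H\to\tilde H}\le C\big(h^\nu+e^{-ck}\big).$$

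*Proof.* Let $m=4bk$, and choose $c$ so that $hm^\kappa\le\eta$. Then (5.1) holds with $\Theta=1$, and $\|B_mP_m\|_{H\to\tilde H}\le C$ by Lemma 6.1. For $g\in H$, define the residuals
$$\rho_j(g)=\ell_j(\mathcal WB_mP_mg-\mathcal Eg).$$
Since $W_mB_m=E_m$, Lemma 5.1 gives $|\rho_j(g)|\le\varepsilon_m\|g\|_H$.

With the polynomials from (R2), set $Zg=\sum_j\rho_j(g)p_j$. By (2.1), for large $k$,
$$\|Z\|_{H\to H}\le M\,(C/k)^{2bk}\,(Ck)^{bk/2}\,k^{bk}\le e^{-k}.$$
By construction, $\ell_j(\mathcal WB_mP_mg)=\ell_j(\mathcal E(I+Z)g)$ for every $g$ and $j$. Hence $u=B_mP_m(I+Z)^{-1}g$ solves (3.2), and the solution of least norm is $\tilde\Pi u$. Therefore
$$S=\tilde\Pi B_mP_m(I+Z)^{-1},\qquad\|S-\tilde\Pi A\|\le C(h^\nu+e^{-ck}).$$

It remains to remove the projections. Let $m'=\lfloor\frac12\min(k/b,c_0/h)\rfloor$, so that Lemma 5.2 applies at degree $2m'$. By (5.3) and (2.4), both $\|(I-\tilde\Pi)A\|$ and $\|A(I-\Pi)\|$ are at most $Ce^{-cm'}$. For $p\in\mathcal P_{m'}$,
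$$\|(I-\Pi')p\|_{\tilde H}\le\|(I-\Pi)p\|_H\le\sqrt{\varepsilon_{2m'}}\;q^{-m'/2}\|p\|_{\tilde H},$$
so $\|(I-\Pi')A\|\le Ce^{-cm'}$ as well.

Since $e^{-cm'}\le C(h^\nu+e^{-ck})$, the claim for $S$ follows. The claim for $S'$ then follows from
$$S'-A=\Pi'(S-A)\Pi-\Pi'A(I-\Pi)-(I-\Pi')A.\qquad∎$$

## 7. Divergence Above the Threshold

This section shows that the exponent in Theorem 6.2 cannot be lowered for any $f$, provided that the symbol has a pole or the rule has one node. Condition (R2) is not used. The first step shows that the extra projections in $S'$ cannot hide the growth of $B_m$. In this section $\mathcal P_m$ carries the norm of $H$.

**Lemma 7.1.** *Suppose that the hypotheses of Lemma 5.2 hold at degree $2m$, and that $m$ is large, depending on $\Theta$. There is a linear map $G:\mathcal P_m\to H$ with $\|G\|\le2$ such that, for each $p\in\mathcal P_m$, the function $u=SGp$ satisfies*
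$$\|u\|_{\mu_3}\le\|S'Gp\|_{\tilde H},\qquad|P_mu-B_mp|_1\le\varepsilon_m\big(\|S'Gp\|_{\tilde H}+\|p\|_H\big).$$

*Proof.* By (5.3), the restriction of $P_m\Pi$ to $\mathcal P_m$ is within $1/2$ of the identity. Put $G=\Pi(P_m\Pi|_{\mathcal P_m})^{-1}$. Then $\|G\|\le2$, $P_mGp=p$, and $S'Gp=\Pi'u$.

Let $u_q(z)=u(qz)$. This dilation sends $\tilde\Gamma_j$ to $\Gamma_j$, and $u\in\operatorname{span}\{\tilde\Gamma_j\}$, so $\Pi'u_q=u_q$. Comparison of Taylor coefficients gives $\|u_q\|_{\tilde H}\le\|u\|_{\mu_3}$ and
$$\|u\|_{\mu_3}^2=\langle u,u_q\rangle_{\tilde H}=\langle\Pi'u,u_q\rangle_{\tilde H}\le\|S'Gp\|_{\tilde H}\|u\|_{\mu_3}.$$
This is the first claim. The second now follows from (5.2) with $g=Gp$. ∎

### 7.1. Rules Whose Symbol Has a Pole

A pole $\zeta$ of $\beta$ ties $B_m$ to the resolvent of $hA_m$ at $\zeta$. The terms of the resolvent series may cancel, because of the lower order terms of $f$. The next lemma avoids the series by comparing the determinant of $hA_m-\zeta$ with a large triangular minor.

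**Lemma 7.2.** *Fix $\zeta\ne0$. There is $c_1>0$ with the following property. Let $j\ge1$, with $j=1$ if $n=1$, and let $m$ be large, depending on $j$. If $hm\le c_1$ and $\Lambda:=hm^{(d+1)/2}>1/c_1$, then*
$$\sigma_j\big((hA_m-\zeta)^{-1}\big)\ge(c_1\Lambda)^{c_1m}.$$

*Proof.* Write $Y=hA_m-\zeta$ and $D=\dim\mathcal P_m$.

*The determinant.* For small $c_1$, the norm of $hA_m$ induced by $|\cdot|_1$ is at most $|\zeta|/2$. This bounds its eigenvalues and shows that $Y$ is invertible. Together with (2.1), it gives
$$|\det Y|\le(2|\zeta|)^D,\qquad\|Y^{-1}\|\le(Cm)^{m/2}.\tag{7.1}$$

*A triangular minor.* The action of $A$ on monomials has the form
$$Az^\alpha=\sum_\delta(a_\delta^T\alpha)\,z^{\alpha+\delta}.$$
Here $\delta$ ranges over a finite subset of $\{-1,\dots,d\}^n$, and the vectors $a_\delta\in\mathbb R^n$ are nonzero and independent of $\alpha$.

Order $\mathbb Z^n$ by the sum of the entries, breaking ties lexicographically. This order is invariant under translation. Let $\delta$ now denote the largest shift that occurs, and put $a=a_\delta$. The entries of $\delta$ sum to $d-1\ge1$, so $\delta$ exceeds $0$. Let
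$$\mathcal I=\{\alpha:\ |\alpha|\le m-d,\ \ \alpha_i\ge1\text{ for all }i,\ \ |a^T\alpha|\ge1\},$$
and put $N=|\mathcal I|$ and $r=D-N$.

For a fixed nonzero real linear form $\lambda$ and $t\ge1$,
$$\#\{\alpha\in\{0,\dots,m\}^n:|\lambda(\alpha)|\le t\}\le Ctm^{n-1}.\tag{7.2}$$
Hence $1\le r\le Cm^{n-1}$, and $N\ge D/2\ge cm^n$ for large $m$.

Write $Y$ in the orthonormal basis of normalized monomials. Select the columns $\alpha\in\mathcal I$ and the rows $\alpha'+\delta$ with $\alpha'\in\mathcal I$. By the maximality of $\delta$, the entry indexed by $(\alpha',\alpha)$ vanishes when $\alpha'$ exceeds $\alpha$. The submatrix is therefore triangular, and $\zeta$ does not appear on its diagonal.

Since $(\alpha_i+\delta_i)!/\alpha_i!\ge\alpha_i^{\delta_i}\ge m^{\delta_i}(\alpha_i/m)^d$, the moduli of the diagonal entries satisfy
$$h\,|a^T\alpha|\sqrt{\frac{(\alpha+\delta)!}{\alpha!\,\mu_1^{d-1}}}\ \ge\ c\Lambda\,\frac{|a^T\alpha|}{m}\prod_{i=1}^n\Big(\frac{\alpha_i}{m}\Big)^{d/2}.$$
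Each of the forms $\lambda(\alpha)=a^T\alpha$ and $\lambda(\alpha)=\alpha_i$ has modulus at least one on $\mathcal I$. By (7.2),
$$\sum_{\alpha\in\mathcal I}\log^+\frac{m}{|\lambda(\alpha)|}=\int_1^m\#\{\alpha\in\mathcal I:|\lambda(\alpha)|\le t\}\,\frac{dt}t\le Cm^n\le CN .$$
The selected minor thus has modulus at least $(c\Lambda)^N$.

*Comparison.* The product of the $N$ largest singular values of $Y$ is at least the modulus of any minor of size $N$. The product of all $D$ singular values is $|\det Y|\le C^N$. Hence the singular values $s_1\ge s_2\ge\cdots$ of $Y^{-1}$ satisfy
$$s_1s_2\cdots s_r\ge(c\Lambda)^N .$$
By (7.1), a product of at most $j-1$ of the $s_i$ is bounded by $(Cm)^{(j-1)m/2}$. This is at most $2^N$ for large $m$, because either $j=1$ or $N\ge cm^2$.

If $c\Lambda>2$, it follows that $j\le r$ and $s_j^{\,r-j+1}\ge(c\Lambda/2)^N$. Since $N/r\ge cm$, the lemma follows. ∎

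**Theorem 7.3.** *Fix a rule whose symbol has a pole, and fix $b$. There are $c$ and $C$ with the following property. For each $j\ge1$, with $j=1$ if $n=1$, there is $h_j>0$ such that every $b$-regular data set with $Ck^{-(d+1)/2}\le h\le h_j$ satisfies*
$$\sigma_j(S)\ge\sigma_j(S')\ge\exp\big(c\,h^{-2/(d+1)}\big).$$

*Proof.* Let $\zeta$ be a pole of $\beta$, and note that $\zeta\ne0$. Let $\iota\in\{0,1\}$ be the order of vanishing of $e^z-1$ at $\zeta$, and put $e_0(z)=(e^z-1)/(z-\zeta)^\iota$. Then $e_0(\zeta)\ne0$, and $W$ vanishes at $\zeta$ to order at least $\iota+1$. The functions
$$U(z)=\frac{W(z)}{e_0(\zeta)(z-\zeta)^{\iota+1}},\qquad V(z)=\frac{1-e_0(z)/e_0(\zeta)}{z-\zeta}$$
are therefore entire of exponential type, and $(z-\zeta)^{-1}=U(z)\,z\beta(z)+V(z)$.

Suppose that $m$ is large and that
$$2m\le k/b,\qquad2hm\le\min(c_0,c_1),\qquad h(2m)^{(d-1)/2}\le1.\tag{7.3}$$
Substituting $hA_m$ for $z$ gives
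$$(hA_m-\zeta)^{-1}=hU(hA_m)B_m+V(hA_m).$$
By (2.2) and (7.3), $\|hA_m\|\le Cm$. Hence $U(hA_m)$ and $V(hA_m)$ have norm at most $C^m$.

Now apply Lemma 7.1 with $\Theta=1$. Using (2.1) and $\|P_mu\|_H\le C^m\|u\|_{\mu_3}$ gives
$$\|B_mp\|_H\le C^m\big(\|S'Gp\|_{\tilde H}+\|p\|_H\big).$$
A bound of the same form then holds for $\|(hA_m-\zeta)^{-1}p\|_H$. By the min-max principle,
$$\sigma_j\big((hA_m-\zeta)^{-1}\big)\le C_1^m\big(1+2\sigma_j(S')\big),\tag{7.4}$$
where $C_1$ is the same for all $h$ and $m$ satisfying (7.3).

Choose $\Lambda_0>1/c_1$ with $(c_1\Lambda_0)^{c_1}\ge eC_1$, and put $m=\lceil(\Lambda_0/h)^{2/(d+1)}\rceil$. As $h\to0$, one has $m\to\infty$, $hm\to0$, and $hm^{(d-1)/2}\to0$. The first condition in (7.3) holds when $h\ge Ck^{-(d+1)/2}$ with $C$ large.

Thus (7.4) and Lemma 7.2 both apply for small $h$, and together they give $1+2\sigma_j(S')\ge e^m$. ∎

### 7.2. Rules With One Node

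For a rule with one node, $hB_m$ approximates a difference of two Koopman operators. Divergence begins when the data resolve the distance $h^{-1/(d-1)}$ from the origin, where one step of the flow is no longer nearly affine.

**Theorem 7.4.** *Fix a rule with one node, and fix $b$. There are $c$, $C$, and $h_1>0$ such that every $b$-regular data set with $Ck^{-(d-1)/2}\le h\le h_1$ satisfies*
$$\|S\|\ge\|S'\|\ge\exp\big(c\,h^{-2/(d-1)}\big).$$

*Proof.* Let $\theta$ be the node, and put $t_+=1-\theta$ and $t_-=-\theta$. Then $hB_m=e^{t_+hA_m}-e^{t_-hA_m}$. Let $t_*$ be one of $t_\pm$ of largest modulus.

*Choice of a direction.* Let $f_d$ be the homogeneous part of $f$ of degree $d$, and let $\psi_t$ be its flow in complex time. Choose $v\in\mathbb C^n$ with $f_d(v)\ne0$, and let $\tau\le\infty$ be the radius of convergence of $y(t)=\psi_t(v)$ at $0$.

The function $y$ is unbounded on $|t|<\tau$. For $\tau=\infty$ this is Liouville's theorem. For $\tau<\infty$, a bounded solution would extend to a larger disc by the local existence theorem. Also, $y(t_+\sigma)-y(t_-\sigma)$ has derivative $f_d(v)\neq0$ at $\sigma=0$, so its zeros are isolated. There is therefore $\sigma\neq0$ with
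$$|t_*\sigma|<\tau,\qquad y(t_+\sigma)\ne y(t_-\sigma),\qquad\mu_1|y(t_*\sigma)|^2>\mu_3|v|^2 .$$

Homogeneity gives $\psi_t(sv)=s\,y(s^{d-1}t)$. Replace $v$ by $\sigma^{1/(d-1)}v$. Then the points $y_\pm=\psi_{t_\pm}(v)$ satisfy
$$y_+\ne y_-,\qquad\mu_1\max_\pm|y_\pm|^2>\mu_3|v|^2,\tag{7.5}$$
and there is $\varrho>1$ such that $\psi_t(sv)$ exists for all $|s|\le\varrho$ and $|t|\le|t_*|$.

*Rescaling.* Put $R=h^{-1/(d-1)}$. The maps $w\mapsto R^{-1}\phi_{th}(Rw)$ form the flow of $R^{-d}f(Rw)$, and this vector field tends to $f_d$ locally uniformly as $h\to0$. By continuous dependence, for small $h$ the functions $s\mapsto\phi_{t_\pm h}(sRv)$ are holomorphic on $|s|\le\varrho$ and bounded there by $CR$. Moreover,
$$z_\pm:=\phi_{t_\pm h}(Rv)=R\,(y_\pm+o(1)).$$

*Continuation from the data.* Let $m=\lceil QR^2\rceil$, with a constant $Q$ to be chosen. Then (5.1) holds at degree $2m$ with $\Theta$ depending on $Q$. Also, $2m\le k/b$ when $h\ge Ck^{-(d-1)/2}$ with $C$ large.

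Put $X=1+\|S'\|$. For $g\in H$ with $\|g\|_H\le1$, let $u=SGP_mg$ and
$$F=hu-g\circ\phi_{t_+h}+g\circ\phi_{t_-h}.$$
Lemma 7.1 gives $\|u\|_{\mu_3}\le2X$. Lemmas 5.1 and 7.1, together with (2.3), give $|F|\le X\varepsilon_m$ on $\mathbb D$.

The function $s\mapsto F(sRv)$ is thus bounded by $X\varepsilon_m$ for $|s|\le1/(R|v|)$. For $|s|\le\varrho$ it is bounded by $Xe^{C_2R^2}$, where $C_2$ does not depend on $Q$. Hadamard's three circles theorem gives, as $h\to0$,
$$\log\frac{|F(Rv)|}{X}\le C_2R^2+\frac{\log\varrho}{\log(\varrho R|v|)}\log\varepsilon_m=\big(C_2-Q\log\varrho+o(1)\big)R^2 .$$
Fix $Q>C_2/\log\varrho$. For small $h$ it follows that $|F(Rv)|\le X$, and so
$$|g(z_+)-g(z_-)|\le3Xe^{\mu_3R^2|v|^2/2}.$$

The supremum of the left side over $g$ is $\|K(\cdot,z_+)-K(\cdot,z_-)\|_H$. This is at least the distance from either kernel to the span of the other. Hence
$$\max_\pm e^{\mu_1|z_\pm|^2}\big(1-e^{-\mu_1|z_+-z_-|^2}\big)\le9X^2e^{\mu_3R^2|v|^2}.$$
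By (7.5), $X\ge e^{cR^2}$ for small $h$, which proves the theorem. ∎

**Corollary 7.5.** *Suppose that the rule has one node or that its symbol has a pole. For each large $M$, draw a data set as in Proposition 4.2 with $h=M^{-a}$, where $a>0$. Almost surely, $S$ and $S'$ converge in norm to $A_f$ if $a>\kappa/n$, and their norms tend to infinity if $a<\kappa/n$.*

*Proof.* By the Borel–Cantelli lemma, almost surely all but finitely many of the data sets are $b$-regular. Apply Theorems 6.2, 7.3, and 7.4. ∎

## 8. Pooling Data With Different Steps

Theorem 6.2 permits polynomially small steps because all of the quadrature errors are explained by the single operator $B_m$. With two different steps this is no longer so.

**Proposition 8.1.** *Fix any rule, of order $\nu$, and fix $b$. There is a polynomial $g$ with the following property. Consider two $b$-regular data sets of $M$ trajectories each, with steps $h$ and $h/2$, where $h\le k^{-(d+1)/2}$ and $k$ is large. If $u\in\tilde H$ satisfies (3.2) for both data sets, then*
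$$\|u\|_{\tilde H}\ge h^\nu k^{ck}-C.$$

*Proof.* Choose a real point $x$ and an index $i$ with $f_i(x)\ne0$. For $g(z)=(z_i-x_i)^{\nu+1}$, one has $A^{\nu+1}g(x)\ne0$.

Let $m=\lfloor k/b\rfloor$. For large $k$, Lemma 5.2 applies to both data sets with $\Theta=1$, and $A_m^lg=A^lg$ for $l\le\nu+2$. By the choice of $c_0$,
$$B_mg=Ag+\beta_\nu h^\nu A^{\nu+1}g+O(h^{\nu+1})$$
in the norm $|\cdot|_1$, uniformly in $m$. The values of $B_mg$ for the two steps therefore differ by at least $ch^\nu$.

By (5.2), both values lie within $\varepsilon_m(\|u\|_{\tilde H}+C)$ of $P_mu$. Since $\varepsilon_m\le k^{-ck}$ for large $k$, the claim follows. ∎

## 9. Discussion

With exact occupation kernels, $S$ is a projection of $A_f$, so adding trajectories never increases the error. With quadrature, the step limits how many trajectories can be used. Under the hypotheses above, Simpson's rule supports on the order of $h^{-2n/(d+1)}$ trajectories. Beyond that number the leading singular value is an artifact of the quadrature, and for $n\ge2$ so is each singular value of fixed index once $h$ is small. Since $Sg$ has the least norm among the solutions of (3.1), the lower bounds apply to every operator from $H$ to $\tilde H$ that fits those equations exactly.

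The order of a rule and its threshold are governed by different features of the symbol. The order is read from the behavior of $\beta$ at the origin, and the threshold from the presence of a pole. Lemma 3.1 shows that order three or more forces a pole, so the larger threshold is available only at order one or two.

The results have several limits. They concern exact arithmetic and the algorithms as stated in [10], and the lower bounds do not cover regularized or truncated Gram matrix inverses. They describe the operator norm, and they do not assert that the reconstructed vector field is inaccurate on $\Omega$. Regularity has not been verified for windows cut from a single trajectory, so nothing is claimed about the cylinder flow experiment in [10].

Three questions remain. The constants on the two sides of each threshold have not been matched. For rules with several nodes and an entire symbol, all of which have order at most two, only the convergence statement has been proved. Finally, at a fixed step the lower bounds are large but finite, and divergence as $M\to\infty$ with $h$ fixed has been shown only in Example 3.2.

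## 10. Conclusion

This manuscript extended the norm convergence of singular DMD and of its eigenfunction variant to sampled trajectories, and located the point at which that extension fails. For every polynomial vector field of degree $d\ge2$ and regular data with a common step, the critical step of the unregularized algorithms has order $M^{-(d+1)/(2n)}$ for the trapezoidal rule and all rules of order at least three. It has order $M^{-(d-1)/(2n)}$ for rules with one node. Below these thresholds the algorithms converge with the order of the rule. Above them, the computed norms grow exponentially in a power of $1/h$ as $h\to0$.
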